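\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\calv}{\mathcal{V}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\calr}{\mathcal{R}}
\newcommand{\caln}{\mathcal{N}}
\newcommand{\halmos}{\quad\hfill\mbox{$\Box$}}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\vth}{\vartheta}
\newcommand{\vph}{\varphi}
\newcommand{\vep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\lra}{\longrightarrow}
\newcommand{\nto}{n\to\infty}

\begin{document}

{\huge Domains of attraction for a periodicity parameter\\[2mm] in the drift of a time inhomogeneous diffusion}
\vskip0.8cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract: } A diffusion is observed on $[0,n]$. Its drift contains a periodic signal of known shape and unknown period $\vth$. Under an ergodicity condition, H\"opfner and Kutoyants found the limit of local models at $\vth$ for $C^2$ signals and for piecewise Lipschitz signals with jumps. We treat all square integrable signals and all local scales, and give a necessary and sufficient condition for convergence to a continuous limit experiment.\\
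A nontrivial limit exists if and only if a weighted $L^2$-modulus of the signal varies regularly with index $2H\in(0,2]$. It is then the fractional Brownian experiment with Hurst index $H$. The limits along subsequences are exactly the Gaussian experiments with stationary increments and monotone spectral density, and a single, almost Lipschitz signal produces all of them. We characterize the signals whose local models are relatively compact. For these we obtain the limit laws of maximum likelihood and Bayes estimators, and efficiency of the latter even when the local models do not converge.
{\bf MSC: \quad 62 F 12 , 62 B 15 , 60 J 60}
\vskip0.8cm

Let $S$ be a known $1$-periodic function. For $\vth\in\Theta:=(0,\infty)$, let $P^\vth$ be the law on $C([0,\infty))$ of
\begin{equation}\label{sde}
d\xi_t \;=\; \left[\, S(t/\vth)+b(\xi_t) \,\right]dt \;+\; \si(\xi_t)\,dW_t \quad,\quad \xi_0=x_0 \;.
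\end{equation}
The path is observed up to time $n$, and the period $\vth$ is to be estimated.

H\"opfner and Kutoyants [HK 11, theorems 1.1 and 1.2] proved two limit theorems for this model, assuming ergodicity. If $S$ is $C^2$ and $\si$ is bounded away from $0$, local asymptotic normality (LAN) holds with local scale $n^{-3/2}$. If $S$ has finitely many jumps and is Lipschitz between them, and if $\si$ is also bounded above, the local scale is $n^{-2}$ and the limit is the Brownian experiment of Ibragimov and Khasminskii [IH 81]. In [HK 12] they studied maximum likelihood and Bayes estimators for signals which are $C^1$, or $C^1$ apart from one jump. Holbach [H 16], [H 19] extended the LAN theorem to $C^2$ signals with an additional shape parameter, and to degenerate systems. For smooth signals of unknown shape in white noise, a problem not considered here, see Golubev [G 88], Castillo [C 07] and Serra [S 26].

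In location problems with cusps, fractional Brownian limits go back to Prakasa Rao [PR 68] and [IH 81, chapter VI]. For signals in white noise see [CDK 15] and [KKNH 17], and for other processes the survey [DKKN 17]. Pflug [P 82] and Strasser [S 85] explained the role of these limits through translation and scale invariance. The results just quoted on signals and diffusions start from a prescribed type of regularity or singularity, and give sufficient conditions. They do not say which limits are possible in (\ref{sde}), or which signals lead to a given limit.

The quantity to be understood is the angle bracket of the log-likelihood ratio,
\begin{equation}\label{bracket}
D_n(\zeta,\zeta') \;:=\; \int_0^n \frac{f_{\zeta,\zeta'}(t)}{\si^2(\eta_t)}\,dt \quad,\quad
f_{\zeta,\zeta'}(t) \;:=\; \left[\,S(t/\zeta)-S(t/\zeta')\,\right]^2 \;,
\end{equation}
where $\eta$ is the canonical process. For smooth $S$ one expands $f_{\zeta,\zeta'}$, and for a step function one knows the short intervals which carry it. For $S\in L^2$ neither is available. We show that the phase $t/\zeta$ and the accumulated shift $t/\zeta'-t/\zeta$ may be treated as independent variables, with an error controlled by the $L^2$-modulus of $S$ (lemma 2.2). For necessary conditions we cannot assume that this error is small. We deduce that it is small from convergence of the experiments, by averaging over the parameter (lemma 2.3).

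Theorem 1.1 gives the resulting criterion, for every signal, every local scale and every subsequence. Theorem 1.2 describes the limits along the full sequence and their domains of attraction. The two cases of [HK 11] lie in the domains with $H=1$ and $H=\frac12$. Theorem 1.3 shows that all limits allowed by theorem 1.1 do occur, and theorem 1.4 deals with estimators. The problem cannot be reduced to white noise: there is a signal which has the Ibragimov--Khasminskii limit for constant $\si$, and no nontrivial continuous limit, at any scale, for another choice of $\si$ (example 1.5 e).

The pattern of these results is modelled on the theory of sums of independent variables, with its universal laws (Doeblin [D 40]) and stochastic compactness (Feller [F 67]). The step from convergence to regular variation is the argument of Lamperti [L 62], used for experiments in [S 85]. For estimators we follow the method of [IH 81, sections I.5, I.9, I.10].

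\section*{1. Main results}

Throughout, $b$ and $\si$ are Lipschitz, $\si$ is strictly positive, and a reference point $\vth\in\Theta$ is fixed. For locally integrable $S$, equation (\ref{sde}) has a unique strong solution (subtract the integrated signal from $\xi$). Its transition probabilities are written $P^\vth_{s,t}$. We always assume

{\bf (H0$^*$) :}\quad $S$ is square integrable over a period, and not almost everywhere constant;

{\bf (H2) :}\quad under $P^\vth$, the chain $(\eta_{k\vth})_k$ is positive Harris recurrent, with invariant law $\mu$;

{\bf (H1$^*$) :}\quad the function $\;w_\vth(v):=[\mu P^\vth_{0,v\vth}](1/\si^2)\;$ is finite and continuous.

Condition {\bf (H2)} is the one in [HK 11]. The weight $w_\vth$ is strictly positive and $1$-periodic, and we extend it periodically to $\bbr$. By dominated convergence, {\bf (H1$^*$)} follows from either of the two conditions used in [HK 11]:

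{\bf (H1) :}\quad $\inf\si>0$ ; \qquad\qquad {\bf (H1') :}\quad $\inf\si>0$ and $\sup\si<\infty$ .

These will be needed only for estimators.

Since (\ref{bracket}) is finite on every continuous path, the laws $P^\zeta_n$ of the observation up to time $n$ are equivalent ([LS 01, section 7.6]). Their likelihood ratios are
\begin{equation}\label{lr}
L_n^{\zeta/\tau} \;=\; \exp\left\{ \int_0^n \frac{S(t/\zeta)-S(t/\tau)}{\si(\eta_t)}\,dB^{\tau}_t \;-\; \frac12\,D_n(\zeta,\tau) \right\}
\end{equation}
with a $P^\tau$-Brownian motion $B^\tau$. A {\em local scale} is any sequence $0<\vph_n\to0$. We say that the local models
\begin{equation}\label{local}
\left\{\, P_n^{\vth+\vph_nh} \,:\, \vth+\vph_nh\in\Theta \,\right\}
\end{equation}
have a {\em continuous limit} if the finite-dimensional distributions of $(L_n^{(\vth+\vph_nh)/\vth})_h$ under $P^\vth$ converge to those of some process $(\wt L^h)_{h\in\bbr}$ such that $\wt L^h\to1$ in probability as $h\to0$. The limit is {\em trivial} if $\wt L^h=1$ almost surely for each $h$. Limits which are discontinuous at $0$, such as $\wt L^h=1_{\{h=0\}}$, are not studied here.

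For a continuous $1$-periodic weight $w>0$, put
\begin{equation}\label{moduli}
\psi_w(\delta) := \int_0^1 [S(v+\delta)-S(v)]^2\,w(v)\,dv \quad,\quad
\Psi_w(x) := \int_0^1 \psi_w(t|x|)\,dt \;.
\end{equation}
We write $\psi,\Psi$ if $w\equiv1$, and $\psi_\vth,\Psi_\vth$ if $w=w_\vth$. To a local scale we attach
\begin{equation}\label{Vn}
\delta_n := \frac{n\,\vph_n}{\vth^2} \quad,\quad V_n(h) := n\,\Psi_\vth(\delta_nh) \;.
\end{equation}
Let $\calv$ be the class of functions, not identically zero, of the form
\begin{equation}\label{classV}
V(h) \;=\; a\,h^2+\int_0^\infty (1-\cos hy)\,g(y)\,dy \;,
\end{equation}
where $a\ge0$ and where $g\ge 0$ is {\em nonincreasing} with $\int_0^\infty(1\wedge y^2)g(y)dy<\infty$. Such a function is continuous, and strictly positive off $0$. (The functions $e^{-V}$ are the characteristic functions of the nondegenerate symmetric $s$-selfdecomposable laws, see Jurek [J 85].) We denote by $\calg(V)$ the Gaussian experiment with likelihoods
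\begin{equation}\label{GV}
\wt L^h \;=\; \exp\left\{ X(h)-\tfrac12V(h) \right\} \quad,\quad h\in\bbr \;,
\end{equation}
where $X$ is centred Gaussian with $X(0)=0$ and $E[X(h)-X(h')]^2=V(h-h')$.

\medskip
{\bf 1.1 Theorem : } For any local scale, and along any subsequence of the integers, the following are equivalent:

i) the local models (\ref{local}) have a continuous limit;

ii) $V_n$ converges pointwise to a finite function $V$ which is continuous at $0$.

In this case $V_n\to V$ locally uniformly. Either $V\equiv0$ and the limit is trivial, or $V\in\calv$ and the limit is $\calg(V)$.

\medskip
Theorem 1.1 is proved in section 2. For $V(h)=c|h|^{2H}$, $0<H\le1$, the process $X$ is a multiple of two-sided fractional Brownian motion. The case $H=1$ is the Gaussian shift, and $H=\frac12$ is the experiment of Ibragimov and Khasminskii.

\medskip
{\bf 1.2 Theorem : } Consider convergence along the full sequence.

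a) There is a local scale for which (\ref{local}) has a nontrivial continuous limit if and only if, for some $H\in(0,1]$,
\begin{equation}\label{rv}
\lim_{\delta\downarrow0}\ \psi_\vth(\la\delta)/\psi_\vth(\delta) \;=\; \la^{2H} \quad\mbox{for all $\la>0$} \;.
\end{equation}
b) Under (\ref{rv}), these local scales are exactly those for which $V_n(1)$ tends to some $c\in(0,\infty)$. The limit is then $\calg(c|\cdot|^{2H})$.

c) For $0<H\le1$, the scale $\vph_n=n^{-1-1/(2H)}$ gives a nontrivial continuous limit if and only if $Q:=\lim_{\delta\downarrow0}\delta^{-2H}\psi_\vth(\delta)$ exists in $(0,\infty)$. The limit is then $\calg(V)$ with
\begin{equation}\label{Q}
V(h) \;=\; \frac{Q}{(2H+1)\,\vth^{4H}}\;|h|^{2H} \;.
\end{equation}

\medskip
Lipschitz signals lead to the Gaussian shift (example 1.5 a). Under any weaker modulus of continuity, every limit permitted by theorem 1.1 appears, and one signal is enough to see them all.

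\medskip
{\bf 1.3 Theorem : } Let $\omega>0$ be nondecreasing on $(0,1]$, with $\omega(\delta)/\delta\to\infty$ as $\delta\downarrow0$. There is a signal $S$ with $|S(v+\delta)-S(v)|\le\omega(\delta)$ for all $v$ and $0<\delta\le1$ which has the following property. Whenever $b,\si,\vth$ are such that {\bf (H1$^*$)} and {\bf (H2)} hold, there is one local scale for which every $\calg(V)$, $V\in\calv$, is the limit of (\ref{local}) along some subsequence.

\medskip
Theorems 1.2 and 1.3 are proved in section 3. For estimation, regular variation is more than we need. Consider

{\bf (H3) :}\quad there are $C,\gamma>0$ such that $\;\Psi(\la x)\le C\la^\gamma\,\Psi(x)\;$ for all $\la,x\in(0,1]$.

This condition involves the signal only. It holds if $\Psi(x)$ is of exact order $x^\gamma$ at $0$, and it holds under (\ref{rv}) by Potter's bounds [BGT 87, theorem 1.5.6]. The {\em canonical scale} is defined, for large $n$, by
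\begin{equation}\label{canonical}
\vph_n=\vth^2\delta_n/n \quad,\quad \delta_n=\min\{x>0: n\,\Psi_\vth(x)=1\} \;.
\end{equation}
Let $K\subset\Theta$ be a compact interval with $\vth$ in its interior. Write $\wh\vth_n$ for a measurable maximizer of the likelihood over $K$. Write $\vth^*_n$ for the posterior mean under a prior density which is continuous and strictly positive on $K$. With $\wt L$ from (\ref{GV}), and for estimators $T_n$, put
$$
\wh u_V := \mathop{\rm argmax}_{h\in\bbr}\wt L^h \quad,\quad
u^*_V := \frac{\int h\,\wt L^h\,dh}{\int \wt L^h\,dh} \quad,\quad
\calr_n(T_n,h) := E_{\vth+\vph_nh}\Big(\frac{T_n-\vth}{\vph_n}-h\Big)^2 \;.
$$

{\bf 1.4 Theorem : } a) Condition {\bf (H3)} is necessary and sufficient for the existence of a local scale such that every subsequence contains a further subsequence along which (\ref{local}) has a nontrivial continuous limit. Under {\bf (H3)}, the canonical scale has this property.

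b) Assume {\bf (H1)}+{\bf (H3)} and use the canonical scale. For large $n$, the likelihood has a version which is continuous on $K$. Along every subsequence with $V_n\to V$, the variables $\wh u_V$ and $u_V^*$ are well defined, and under $P^\vth$
$$
\vph_n^{-1}(\wh\vth_n-\vth)\;\lra\;\wh u_V \quad,\quad \vph_n^{-1}(\vth^*_n-\vth)\;\lra\;u^*_V \qquad\mbox{in law} \;.
$$
c) Assume {\bf (H1')}+{\bf (H3)} and use the canonical scale. For bounded $(h_n)_n$, the limits in b) remain true under $P^{\vth+\vph_nh_n}$, with centring at $\vth+\vph_nh_n$, and all moments converge. Along the full sequence, $r_n:=\calr_n(\vth_n^*,0)$ is bounded away from $0$ and $\infty$ for large $n$, and $\vth_n^*$ is locally asymptotically minimax:
\begin{equation}\label{lam}
\lim_{\nto}\,\sup_{|h|\le\rho}\frac{\calr_n(\vth^*_n,h)}{r_n}=1\quad\mbox{for all $\rho>0$}\;,\qquad
\lim_{\rho\to\infty}\,\liminf_{\nto}\,\inf_{T_n}\,\sup_{|h|\le\rho}\frac{\calr_n(T_n,h)}{r_n}=1 \;.
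\end{equation}

\medskip
Theorem 1.4 is proved in section 4. It uses ergodicity at the single point $\vth$, and its uniformity is over local neighbourhoods of $\vth$. For their two classes of signals, [HK 12] assume a uniform law of large numbers and obtain uniformity over compact sets.

\medskip
{\bf 1.5 Examples : } In a)--d) we give $H$ and $Q$ of theorem 1.2 c). Verifications are in 3.3.

a) If $S$ is absolutely continuous with $S'\in L^2[0,1]$, then $H=1$ and $Q=\int_0^1(S')^2w_\vth\,dv$. Formula (\ref{Q}) gives the Fisher information $Q/(3\vth^4)$ of [HK 11, theorem 1.1].

b) Let $S$ have bounded variation over a period, with at least one and possibly infinitely many jumps $\rho_j$ at points $r_j\in(0,1]$. Then $H=\frac12$ and $Q=\sum_j\rho_j^2\,w_\vth(r_j)$. This contains [HK 11, theorem 1.2], with its constant $Q/(2\vth^2)$, and needs no upper bound on $\si$.

c) Let $S$, viewed on the circle, be locally Lipschitz off one point $r$, and let $S(v)-f(v-r)$ be Lipschitz near $r$. Suppose that $f(x)=a_\pm|x|^\kappa$ for $\pm x>0$, with $0<|\kappa|<\frac12$ and $(a_+,a_-)\ne(0,0)$. Then $H=\kappa+\frac12$ and $Q=w_\vth(r)\int_\bbr[f(x+1)-f(x)]^2dx$. The same formula holds for $f(x)=\log|x|$, with $H=\frac12$.

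d) For almost every Brownian bridge path, continued periodically and used as signal, $H=\frac12$ and $Q=\int_0^1w_\vth\,dv$. So the scale $n^{-2}$ and the Ibragimov--Khasminskii limit also occur for continuous signals.

e) Let $\vth=1$ and $b(x)=-x$. There are a bounded signal satisfying {\bf (H3)} and a Lipschitz function $\si_1$ with values in $[1,2]$ such that the following holds. For $\si\equiv1$, the local models with scale $n^{-2}$ converge to the Ibragimov--Khasminskii experiment. For $\si=\si_1$, no local scale gives a nontrivial continuous limit along the full sequence. Theorem 1.4 applies in both cases.

\section*{2. Proofs: moduli, laws of large numbers, the criterion}

Letters $c,C$ denote strictly positive constants which may change from line to line. The functions in (\ref{moduli}) are continuous and bounded, and vanish at $0$. Since $w_\vth$ lies between two strictly positive constants, $\psi_\vth$ and $\Psi_\vth$ are comparable to $\psi$ and $\Psi$ up to constant factors. We use this without further mention.

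\medskip
{\bf 2.1 Lemma: } We have $\Psi(x)>0$ for $x>0$, and
\begin{equation}\label{mono}
\psi(\delta)\vee\Psi(\delta)\le6\,\Psi(x)\quad\mbox{for $|\delta|\le x$}\;,\qquad
\Psi(\la x)\le24\,\la^2\,\Psi(x)\quad\mbox{for $\la\ge1$}\;.
\end{equation}
If $x_n,y_n>0$ and $x_n/y_n\to1$, then $\Psi_\vth(x_n)/\Psi_\vth(y_n)\to1$.

{\bf Proof: } The function $\sqrt\psi$ is even and subadditive. If $\Psi(x)=0$, then $\psi$ vanishes on $[0,x]$ and hence everywhere, which {\bf (H0$^*$)} excludes. For $0\le\delta\le x$, average the inequality $\psi(\delta)\le2\psi(y)+2\psi(y-\delta)$ over $y\in[0,x]$. This gives $\psi(\delta)\le6\Psi(x)$, and thus $\Psi(\delta)\le6\Psi(x)$. Subadditivity gives $\Psi(kx)\le k^2\Psi(x)$ for integers $k\ge 1$, so $\Psi(\la x)\le6\lceil\la\rceil^2\Psi(x)$. Finally $x\Psi_\vth'(x)=\psi_\vth(x)-\Psi_\vth(x)$ for $x>0$. By (\ref{mono}), $\log\Psi_\vth(x)$ is therefore a Lipschitz function of $\log x$. \halmos

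\medskip
For $\vep>0$ put
$$
A_w(N,\vep) \;:=\; \int_0^N[S(u+\vep u)-S(u)]^2\,w(u)\,du \;.
$$
If $\zeta=(1+\vep)\zeta'$, the substitution $t=\zeta u$ gives
\begin{equation}\label{subst}
\int_0^{N\zeta}f_{\zeta,\zeta'}(t)\,w(t/\zeta)\,dt \;=\; \zeta\,A_w(N,\vep) \;.
\end{equation}

{\bf 2.2 Lemma: } For all $\vep>0$ and all integers $0\le k<N$,
\begin{gather}
\left|\,A_w(N,\vep)^{1/2}-\big(N\,\Psi_w(N\vep)\big)^{1/2}\,\right| \;\le\; 2\,\big(\|w\|_\infty\,N\,\Psi(\vep)\big)^{1/2} \;, \label{decouple}\\
\int_k^{k+1}[S(u+\vep u)-S(u)]^2\,du \;\le\; 60\,\Psi(N\vep) \;. \label{oneperiod0}
\end{gather}

{\bf Proof: } For $(v,y)\in[0,1]^2$ define
$$
F_k(v,y):=S(v+\vep(k+v))-S(v) \quad,\quad G_k(v,y):=S(v+\vep(k+y))-S(v) \;.
$$
By periodicity,
$$
\sum_{k<N}\iint F_k^2\,w(v)\,dv\,dy=A_w(N,\vep) \quad,\quad
\sum_{k<N}\iint G_k^2\,w(v)\,dv\,dy=\int_0^N\psi_w(\vep u)\,du=N\,\Psi_w(N\vep) \;.
$$
With $x=v+\vep(k+v)$ and $z=y-v\in[-1,1]$ we have $G_k-F_k=S(x+\vep z)-S(x)$. For fixed $z$, the variable $x$ stays in an interval of length $1+\vep$, and $dv=dx/(1+\vep)$. Hence
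$$
\iint(G_k-F_k)^2\,dv\,dy \;\le\; \frac{\lceil1+\vep\rceil}{1+\vep}\int_{-1}^1\psi(\vep z)\,dz \;\le\; 4\,\Psi(\vep) \;.
$$
Minkowski's inequality gives (\ref{decouple}). The left side of (\ref{oneperiod0}) is $\iint F_k^2\le2\int_0^1\psi(\vep(k+y))dy+8\Psi(\vep)$, and (\ref{mono}) applies. \halmos

\medskip
Combine (\ref{oneperiod0}), for $N=\lceil n/\zeta\rceil$, with (\ref{mono}). For $\zeta,\zeta'$ in a fixed compact subset of $\Theta$, for $n\ge1$, and for intervals $I\subset[0,n]$ of length at most $\vth$, we get
\begin{equation}\label{upper}
\int_I f_{\zeta,\zeta'}\,dt\;\le\; C\,\Psi(n(\zeta-\zeta')) \quad,\quad
\int_0^n f_{\zeta,\zeta'}\,dt\;\le\; C\,n\,\Psi(n(\zeta-\zeta')) \;.
\end{equation}
For very rough signals, the error in (\ref{decouple}) can be as large as the main term. The next lemma is a converse to (\ref{upper}) which holds for every signal.

\medskip
{\bf 2.3 Lemma: } Let $0<r\le\vth/2$ and $n\ge3\vth$. Suppose that $\int_0^nf_{\zeta,\vth}\,dt\le a$ for all $\zeta$ in a set $E\subset[\vth-r,\vth+r]$ of Lebesgue measure larger than $3r/2$. Then $n\Psi(nr)\le Ca$, where $C$ depends only on $\vth$.

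{\bf Proof: } 1) We begin with Steinhaus' overlap argument. Put $\vep_0=r/(2\vth)$ and $N=\lfloor n/(3\vth)\rfloor$. For $0<\vep\le\vep_0$, the sets $E$ and $(1+\vep)E$ lie in a common interval of length at most $3r$, so they intersect. Thus $\zeta=(1+\vep)\zeta'$ for some $\zeta,\zeta'\in E$, and $\int_0^nf_{\zeta,\zeta'}\,dt\le4a$ by the triangle inequality. Since $2N\zeta\le n$ and $\zeta\ge\vth/2$, (\ref{subst}) gives $A_1(2N,\vep)\le8a/\vth$.

2) Average this over $\vep\in(0,\vep_0]$, and keep only $u\in[N,2N]$:
$$
\frac{8a}{\vth}\;\ge\;\int_N^{2N}\frac{du}{\vep_0u}\int_0^{\vep_0u}[S(u+\delta)-S(u)]^2\,d\delta
\;\ge\;\frac{1}{2N\vep_0}\int_0^{N\vep_0}N\,\psi(\delta)\,d\delta\;=\;\frac N2\,\Psi(N\vep_0) \;.
$$
As $N\ge n/(6\vth)$, the assertion follows from (\ref{mono}). \halmos

\medskip
Next we need a law of large numbers with arbitrary weights. The second moment argument below is of the type used by Blum and Hanson [BH 60].

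\medskip
{\bf 2.4 Lemma: } Let $f_n\ge0$ be measurable functions supported by $[0,n]$, and let $s_n>0$. Assume
$$
\int f_n\,dt=O(s_n) \quad,\quad a_n:=\sup_k\int_{k\vth}^{(k+1)\vth}f_n\,dt=o(s_n) \;.
$$
Then $\;s_n^{-1}\int f_n(t)\,[\,\si^{-2}(\eta_t)-w_\vth(t/\vth)\,]\,dt\to0\;$ in $P^\vth$-probability.

{\bf Proof: } 1) By Girsanov's theorem, $P^\vth_{0,\vth}(x,\cdot)$ is equivalent to the transition law of the diffusion without signal. The latter is a regular diffusion on $\bbr$ and has strictly positive Lebesgue transition densities ([IM 65, section 4.11]). So the chain in {\bf (H2)} is Lebesgue irreducible and aperiodic. An aperiodic positive Harris chain converges in total variation from every starting point ([MT 93, theorem 13.3.3]), that is,
\begin{equation}\label{tv}
\beta_m(x):=\sup_{0\le g\le1}\left|P^\vth_{0,m\vth}\,g(x)-\mu(g)\right|\;\downarrow\;0\quad\mbox{as $m\to\infty$, for every $x$}\;.
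\end{equation}

2) Let $P_\mu$ be the law of (\ref{sde}) with initial distribution $\mu$. For $R<\infty$ put
$$
w^R(v):=[\mu P^\vth_{0,v\vth}](\si^{-2}\wedge R) \quad,\quad Y_t:=(\si^{-2}\wedge R)(\eta_t)-w^R(t/\vth) \;.
$$
Let $s\in[k\vth,(k+1)\vth)$ and $t\in[l\vth,(l+1)\vth)$ with $l>k+m$. Conditioning on the past at time $(k+1)\vth$ gives $|E_\mu Y_sY_t|\le R^2\mu(\beta_m)$. Therefore
$$
E_\mu\Big(\int f_n\,Y\,dt\Big)^2\;\le\;R^2\,\mu(\beta_m)\Big(\int f_n\,dt\Big)^2+R^2\,(2m+1)\,a_n\int f_n\,dt \;.
$$
Letting $\nto$ and then $m\to\infty$ shows that the left side is $o(s_n^2)$. Truncation at $R$ causes an error in $L^1(P_\mu)$ of at most $2\|w_\vth-w^R\|_\infty\int f_n\,dt$. By {\bf (H1$^*$)} and Dini's theorem, $\|w_\vth-w^R\|_\infty\to0$ as $R\to\infty$. This proves the assertion under $P_\mu$.

3) For fixed $k$, the part of the integral over $[0,k\vth]$ is $O(a_n)=o(s_n)$ on every continuous path. The laws of $(\eta_t)_{t\ge k\vth}$ under $P^\vth$ and $P_\mu$ differ by at most $\beta_k(x_0)$ on every event. Let $\nto$ and then $k\to\infty$. \halmos

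\medskip
In the rest of this section, $n$ runs through a given subsequence. The key condition is
\begin{equation}\label{E}
\lim_{h\to0}\ \limsup_n\ V_n(h)\;=\;0 \;.
\end{equation}
By lemma 2.1 it has three consequences: the functions $V_n$ are uniformly bounded on compact sets; $\delta_n\to0$, because $\Psi(\delta_n)=O(1/n)$; and $V_n(h_n)\to0$ whenever $h_n\to0$.

\medskip
{\bf 2.5 Proposition: } Under (\ref{E}), for bounded sequences $(h_n)_n$ and $(h_n')_n$,
$$
D_n(\vth+\vph_nh_n\,,\,\vth+\vph_nh_n')\;=\;V_n(h_n-h_n')+o_{P^\vth}(1) \;.
$$

{\bf Proof: } We may assume $h_n>h_n'$. Call the two parameter values $\zeta>\zeta'$, and put $\vep=\zeta/\zeta'-1$ and $N=\lfloor n/\zeta\rfloor$. By (\ref{upper}), the integral of $f_{\zeta,\zeta'}$ over $[0,n]$ is $O(1)$, and over subintervals of bounded length it is uniformly $O(1/n)$. Lemma 2.4 with $s_n=1$ allows us to replace $\si^{-2}(\eta_t)$ by $w_\vth(t/\vth)$ in (\ref{bracket}). On $[0,n]$ we have $|t/\vth-t/\zeta|\le C\delta_n\to0$, so we may then replace $w_\vth(t/\vth)$ by $w_\vth(t/\zeta)$. Dropping the interval $[N\zeta,n]$, we obtain from (\ref{subst})
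$$
D_n(\zeta,\zeta')\;=\;\zeta\,A_{w_\vth}(N,\vep)+o_{P^\vth}(1) \;.
$$
Since $\vep/\delta_n=O(1/n)$, we have $N\Psi(\vep)\le CV_n(\vep/\delta_n)\to0$. By (\ref{decouple}), the right side is thus $\zeta N\,\Psi_\vth(N\vep)+o_{P^\vth}(1)$. Now $\zeta N\sim n$ and $N\vep\sim\delta_n(h_n-h_n')$, and the last assertion of lemma 2.1 ends the proof. \halmos

\medskip
Put $U_n(h):=n\,\psi_\vth(\delta_nh)$, so that $V_n(h)=\int_0^1U_n(t|h|)\,dt$. Consider the functions
\begin{equation}\label{LK}
U(h)\;=\;3a\,h^2+\int_{(0,\infty)}(1-\cos hx)\,\nu(dx) \quad,\quad a\ge0\;,\quad\int(1\wedge x^2)\,\nu(dx)<\infty \;.
\end{equation}

{\bf 2.6 Lemma: } a) Under (\ref{E}), the sequence $(U_n)_n$ is relatively compact for locally uniform convergence, and all its limit points are of the form (\ref{LK}).

b) The map $U\mapsto V$, $V(h)=\int_0^1U(th)\,dt$, is a bijection from the class (\ref{LK}) onto $\calv\cup\{0\}$.

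{\bf Proof: } a) Let $e_n(h)$ be the element $\sqrt n\,S(\cdot+\delta_nh)$ of $L^2([0,1],w_\vth\,dv)$. Then $U_n(h)=\|e_n(h)-e_n(0)\|^2$. Shifting the variable of integration by $\delta_nh'$, and using (\ref{mono}) and uniform continuity of $\log w_\vth$, we get
$$
\|e_n(h)-e_n(h')\|^2\le C\,V_n(h-h') \quad,\quad \|e_n(h)-e_n(h')\|^2=(1+o(1))\,U_n(h-h') \;,
$$
the second relation for fixed $h,h'$. By the first relation and (\ref{E}), the continuous functions $\sqrt{U_n}$ are equicontinuous. They vanish at $0$, so the Arzel\`a--Ascoli theorem applies. For a limit point $U$, the second relation shows that $U(h-h')$ is a limit of squared Hilbert distances. Hence $U$ is even, and $\sum_{i,j}c_ic_jU(h_i-h_j)\le0$ whenever $\sum_ic_i=0$. By Schoenberg's theorem and the L\'evy--Khintchine formula ([BF 75, sections 7 and 18]), continuous functions with these properties and $U(0)=0$ are of the form (\ref{LK}).

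b) The map is injective because $U(h)=(hV(h))'$. By Fubini's theorem it sends (\ref{LK}) to (\ref{classV}) with $g(y)=\int_{(y,\infty)}x^{-1}\nu(dx)$. Every nonincreasing right-continuous $g$ vanishing at infinity arises in this way from a measure $\nu$. The two integrability conditions correspond to each other, since $x^{-1}\int_0^x(1\wedge y^2)dy$ is comparable to $1\wedge x^2$. \halmos

\medskip
We use the martingale central limit theorem in the following form. If $M^n$ are continuous local martingales starting at $0$, and if $\langle M^n\rangle_n$ tends in probability to a constant $d\ge0$, then $M^n_n\to\caln(0,d)$ in law. This follows by writing $M^n$ as a time-changed Brownian motion ([RY 99, section V.1]).

\medskip
{\bf 2.7 Proof of theorem 1.1: } Abbreviate $D_n[h,h']:=D_n(\vth+\vph_nh,\vth+\vph_nh')$.

1) Assume ii). Then (\ref{E}) holds. By lemma 2.6, $(U_n)_n$ has exactly one limit point $U$. So $U_n\to U$ and $V_n\to V$ locally uniformly, and $V\in\calv\cup\{0\}$. The martingale terms in (\ref{lr}) which belong to $h$ and $h'$ have mutual bracket
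$$
\tfrac12\left(D_n[h,0]+D_n[h',0]-D_n[h,h']\right)\;\lra\;\tfrac12\left(V(h)+V(h')-V(h-h')\right)
$$
in probability, by proposition 2.5. The central limit theorem and the Cram\'er--Wold device give convergence to (\ref{GV}). This proves i) and the remaining assertions.

2) Assume i). Put $d_n(h):=\int_0^nf_{\vth+\vph_nh,\vth}(t)\,w_\vth(t/\vth)\,dt$, which is continuous in $h$. Choose $h_0>0$ such that $\wt L^h$ is not almost surely $0$ for $|h|\le h_0$. Consider only $n\ge3\vth$ with $\vph_nh_0\le\vth/2$.

Suppose that $d_n(h)\to\infty$ along a further subsequence, for some $|h|\le h_0$. Since $\Psi$ is bounded, (\ref{upper}) shows that lemma 2.4 applies with $s_n=d_n(h)$. So $D_n[h,0]\to\infty$ in probability. The variable $(L_n^{(\vth+\vph_nh)/\vth})^{1/2}\exp\{D_n[h,0]/8\}$ is a stochastic exponential and has expectation at most $1$. Thus the likelihood ratio tends to $0$ in probability, contrary to the choice of $h_0$.

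Hence $\sup_nd_n(h)<\infty$ for each $|h|\le h_0$. For some finite $a$, the set $\{|h|\le h_0:\sup_nd_n(h)\le a\}$ therefore has measure larger than $3h_0/2$. Lemma 2.3 with $r=\vph_nh_0$, together with (\ref{mono}), shows that the functions $V_n$ are uniformly bounded on compact sets.

3) By step 2) and (\ref{upper}), for every $h\in\bbr$ the sequence $d_n(h)$ is bounded and lemma 2.4 applies with $s_n=1$. So $D_n[h,0]=d_n(h)+o_{P^\vth}(1)$. If $d$ is a limit point of $d_n(h)$, the central limit theorem shows that $\log\wt L^h$ has law $\caln(-d/2,d)$. Consequently $d_n(h)$ converges to some $d(h)$. As $\wt L^h\to1$ in probability, $d(h)\to0$ for $h\to0$.

Given $a>0$, choose $h_1>0$ such that $d<a$ on $[-h_1,h_1]$. For large $n$, the set $\{|h|\le h_1:d_n(h)\le a\}$ has measure larger than $3h_1/2$. Lemma 2.3 and (\ref{mono}) give $\limsup_nV_n(h)\le Ca$ for $|h|\le h_1$, with $C$ independent of $a$ and $h_1$. This proves (\ref{E}). Proposition 2.5 now yields $V_n(h)\to d(h)$, which is ii). \halmos

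\section*{3. Proofs: domains of attraction, a universal signal, examples}

If $\delta_n\to0$, we write $n(x)$, for small $x>0$, for the largest $n$ such that $\delta_n\ge x$. Then
\begin{equation}\label{nx}
\delta_{n(x)+1}<x\le\delta_{n(x)} \quad,\quad n(x)\to\infty\quad\mbox{as $x\downarrow0$} \;.
\end{equation}

{\bf 3.1 Proof of theorem 1.2: } 1) Suppose that there is a nontrivial continuous limit. By 2.7, we have $\delta_n\to0$, and $V_n\to V\in\calv$ and $U_n\to U$ locally uniformly. With $\la_n=\delta_{n+1}/\delta_n$,
$$
V_{n+1}(h)\;=\;(1+1/n)\,V_n(\la_nh) \;.
$$
If $\la_n$ or $1/\la_n$ had a limit point $\la\in[0,1)$, we would get $V(h)=V(\la h)$ for all $h$. Iteration would then give $V\equiv0$. Hence $\la_n\to1$, and $x/\delta_{n(x)}\to1$ by (\ref{nx}). It follows that
$$
n(x)\,\Psi_\vth(hx)\to V(h) \quad,\quad n(x)\,\psi_\vth(hx)\to U(h) \qquad\mbox{as $x\downarrow0$, for $h>0$} \;.
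$$
So $V(h)/V(1)=\lim_{x\downarrow0}\Psi_\vth(hx)/\Psi_\vth(x)$. This function is continuous and multiplicative on $(0,\infty)$, hence equal to $h^{2H}$ for some $H$. Continuity of $V$ at $0$ forces $H>0$, and (\ref{mono}) forces $H\le1$. Then $U(h)=(2H+1)V(1)\,h^{2H}$ for $h>0$, which gives (\ref{rv}).

2) Assume (\ref{rv}). By Karamata's theorem ([BGT 87, section 1.5.6]), $\Psi_\vth(x)\sim\psi_\vth(x)/(2H+1)$ as $x\downarrow0$. If $V_n(1)\to c\in(0,\infty)$, then $\delta_n\to0$ and $V_n(h)\to c|h|^{2H}$, so theorem 1.1 applies. The scale (\ref{canonical}) is of this kind. Conversely, by theorem 1.1 a nontrivial continuous limit requires $V_n(1)\to V(1)\in(0,\infty)$. This proves a) and b).

3) In c) we have $\delta_n=\vth^{-2}n^{-1/(2H)}$. If $Q$ exists, then $V_n$ converges to (\ref{Q}) by (\ref{moduli}). Conversely, given a nontrivial continuous limit, step 1) shows that $n(x)\psi_\vth(x)\to U(1)>0$ and $n(x)\,x^{2H}\to\vth^{-4H}$. So $Q$ exists in $(0,\infty)$. \halmos

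\medskip
{\bf 3.2 Proof of theorem 1.3: } As in Doeblin's construction, we place a dense family of targets on widely separated scales.

1) Consider the finite sums $\sum_i\alpha_i(1-\cos2\pi x_ih)$ with rational $\alpha_i>0$ and distinct rational $x_i>0$. They are dense in the class (\ref{LK}) for locally uniform convergence. Indeed $h^2=\lim_{x\downarrow0}2x^{-2}(1-\cos hx)$, and $\nu$ can be restricted to a compact subset of $(0,\infty)$ and then discretized. List these sums as $U^{(1)},U^{(2)},\ldots$, each one infinitely often. To $U^{(m)}$ attach the function $g_m(y)=\sum_i\sqrt{\alpha_i}\,\cos2\pi x_iy$. It has an integer period $p_m$, and the mean of $y\mapsto[g_m(y+h)-g_m(y)]^2$ over a period is $U^{(m)}(h)$.

2) We define
$$
S(v)\;:=\;\sum_{m\ge1}a_m\,g_m(q_mv) \quad,\quad a_m:=\ell_m/q_m
$$
recursively, starting from $a_0=q_0=1$. First choose $\ell_m\ge1+m\sum_{i<m}\ell_i\|g_i'\|_\infty$. Then choose a multiple $q_m>q_{m-1}$ of $p_m$ so large that
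$$
a_m\,(1+\|g_m\|_\infty)\;\le\;2^{-m}a_{m-1}
$$
and that the $m$-th summand has modulus of continuity at most $2^{-m}\omega$. The last requirement can be met: this modulus is at most $C_m\,(\delta\wedge q_m^{-1})$ with $C_m$ independent of $q_m$, while $\omega$ is nondecreasing and $\omega(\delta)/\delta\to\infty$. The series converges uniformly to a $1$-periodic function with modulus at most $\omega$.

3) Consider an increment of $S$ over a distance $h/q_m$. The summands with $i<m$ contribute at most $a_m|h|/m$, and those with $i>m$ at most $2^{1-m}a_m$. Thus, uniformly in $v$ and locally uniformly in $h$,
$$
a_m^{-1}\,[S(v+h/q_m)-S(v)]\;=\;g_m(q_mv+h)-g_m(q_mv)+o(1) \;.
$$
In particular $S$ is not constant. The integers $n_m:=\lfloor a_m^{-2}\rfloor$ increase strictly. Define $\vph_{n_m}=\vth^2/(n_mq_m)$, so that $\delta_{n_m}=1/q_m$, and $\vph_n=1/n$ for all other $n$.

For a continuous periodic function $G$ with mean $\bar G$, Fej\'er's lemma states that $\int_0^1G(qv)w_\vth(v)dv\to\bar G\,\bar w$ as $q\to\infty$, where $\bar w=\int_0^1w_\vth\,dv$. Fix $j$ and let $m\to\infty$ through the indices with $U^{(m)}=U^{(j)}$. We obtain $U_{n_m}\to\bar w\,U^{(j)}$, and the convergence is locally uniform because $g_j$ is Lipschitz. The set of limit points of $(U_{n_m})_m$ is closed, so by step 1) it contains the whole class (\ref{LK}). Lemma 2.6 b) and theorem 1.1 finish the proof. \halmos

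\medskip
{\bf 3.3 Verification of examples 1.5: }

a) The difference quotients of $S$ converge to $S'$ in $L^2[0,1]$.

b) This is Wiener's classical argument, with a weight. On the circle we have $\delta^{-1}\psi_\vth(\delta)=\iint k_\delta(x,y)\,dS(x)\,dS(y)$, where
$$
k_\delta(x,y)=\delta^{-1}\int w_\vth(v)\,1_{\{x,y\in(v,v+\delta]\}}\,dv \;.
$$
These kernels are uniformly bounded and converge pointwise to $w_\vth(x)1_{\{x=y\}}$.

c) Put $\Delta(x)=f(x+1)-f(x)$, which belongs to $L^2(\bbr)$. Lipschitz parts change $\psi_\vth(\delta)^{1/2}$ by $O(\delta)=o(\delta^H)$. For small fixed $s>0$, the substitution $v=r+\delta x$ turns the remaining part into
$$
\delta^{2H}\int_{|x|\le s/\delta}\Delta(x)^2\,w_\vth(r+\delta x)\,dx \;,
$$
and dominated convergence applies.

d) Let $S(v)=B_v-vB_1$ on $[0,1]$, for a Brownian motion $B$. For fixed continuous $w$, the variable $\delta^{-1}\int_0^1(B_{v+\delta}-B_v)^2w(v)dv$ has mean $\int_0^1w$ and variance $O(\delta)$. So it converges almost surely along $\delta=k^{-2}$. H\"older continuity of order $2/5$ fills the gaps between these values. It also shows that the range $v>1-\delta$ is negligible, and so is the linear term. Using a countable dense set of weights, we get almost surely $\psi_w(\delta)/\delta\to\int_0^1w$ for all continuous weights at once. This covers $w_\vth$, although $w_\vth$ depends on the path $S$.

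e) For $b(x)=-x$, under {\bf (H1')} and for any signal, variation of constants gives $E_x|\xi_\vth|\le e^{-\vth}|x|+C$. The grid chain is Feller and Lebesgue irreducible, so {\bf (H2)} holds by Foster's criterion ([MT 93, proposition 6.2.8 and theorem 11.3.4]).

Take $\si_1=1$ on $(-\infty,-1]$ and $\si_1=2$ on $[1,\infty)$, linear in between. Let $S=6(m+m')+R$, where $m(t)=\cos2\pi t$ and where $R$ is $1$-periodic with $|R|\le1$. For $\vth=1$ and $\si=\si_1$, the process $y_t=\xi_t-6m(t)$ solves $dy_t=(R(t)-y_t)dt+\si_1(\xi_t)dW_t$. Hence $\limsup_{t\to\infty}Ey_t^2\le3$. By (\ref{tv}) and Chebyshev's inequality,
$$
w_0:=w_\vth(0)\;\le\;\tfrac14+\tfrac3{25}\;<\;\tfrac{22}{25}\;\le\;w_\vth(\tfrac12)=:w_{1/2} \;.
$$
Put $f(x)=x^{i\alpha}1_{\{x>0\}}$ and $\Delta(x)=f(x+1)-f(x)$. As $\alpha\downarrow0$, $\Delta$ tends to $1_{(-1,0]}$ in $L^2(\bbr)$. So we can fix $\alpha>0$ with $\int\Delta^2dx\ne0$. Let $R(v)$ equal ${\rm Re}\,f(v)$ near $0$ and ${\rm Im}\,f(v-\frac12)$ near $\frac12$, and let it be smooth elsewhere on the circle. The computation in c) gives
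$$
\frac{\psi_\vth(\delta)}{\delta}\;=\;\frac{w_0+w_{1/2}}{2}\int|\Delta|^2dx\;+\;\frac{w_0-w_{1/2}}{2}\;{\rm Re}\Big(\delta^{2i\alpha}\int\Delta^2dx\Big)\;+\;o(1) \;.
$$
Up to $o(1)$, this is a strictly positive, nonconstant periodic function of $\log\delta$. Therefore (\ref{rv}) fails. For $\si\equiv1$ the weight is $1$, the oscillating term vanishes, and $\psi(\delta)/\delta\to\int|\Delta|^2dx$. This also gives {\bf (H3)}. Theorem 1.2 yields both assertions. \halmos

\section*{4. Proofs: compactness and estimators}

{\bf 4.1 Lemma: } Under {\bf (H3)}, for large $n$ and all $\zeta,\zeta'\in K$,
$$
\int_0^nf_{\zeta,\zeta'}\,dt\;\ge\;c\,n\,\Psi(n(\zeta-\zeta')) \;.
$$

{\bf Proof: } By (\ref{subst}) and (\ref{mono}), it suffices to show $A_1(N,\vep)\ge cN\Psi(N\vep)$ for large $N$ and all $\vep>0$.

1) With the constants of {\bf (H3)}, fix an integer $m$ such that $6Cm^{-\gamma}\le1/16$. For $\vep\le1/m$ and $N\ge m$ we have $\Psi(\vep)\le Cm^{-\gamma}\Psi(m\vep)\le\Psi(N\vep)/16$. Then (\ref{decouple}) gives $A_1(N,\vep)\ge N\Psi(N\vep)/4$.

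2) Let $\vep\ge1/m$. Write $c_k$ for the Fourier coefficients of $S$, and let $j\ge1$ be the smallest index with $c_j\ne0$. All frequencies $(1+\vep)k$ with $c_k\neq0$ are at distance at least $1/m$ from $j$. Consequently
$$
\frac1N\int_0^NS(u+\vep u)\,e^{-2\pi iju}\,du\;\lra\;0\qquad\mbox{as $N\to\infty$, uniformly in $\vep\ge1/m$} \;.
$$
Indeed, for a fixed Fourier partial sum $S_r$ in place of $S$ this expression is uniformly $O(1/N)$, and the remainder contributes at most $\sqrt2\,\|S-S_r\|_{L^2[0,1]}$. With $S(u)$ in place of $S(u+\vep u)$, the expression equals $c_j$. By Cauchy--Schwarz, $A_1(N,\vep)\ge N|c_j|^2/4$ for large $N$. This suffices because $\Psi$ is bounded. \halmos

\medskip
For $\kappa>0$, let $G_n(\kappa)$ be the event that
$$
D_n(\zeta,\zeta')\;\ge\;\kappa\,n\,\Psi(n(\zeta-\zeta'))\qquad\mbox{for all $\zeta,\zeta'\in K$} \;.
$$

{\bf 4.2 Lemma: } Under {\bf (H3)}, $\;\lim_{\kappa\downarrow0}\liminf_nP^\vth(G_n(\kappa))=1$. If moreover $\si$ is bounded, then for some $\kappa$ and all large $n$ the event $G_n(\kappa)$ is the whole path space.

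{\bf Proof: } The second assertion is immediate from lemma 4.1. For the first, call an interval $[k\vth,(k+1)\vth]$ bad if $|\eta|$ exceeds $R$ somewhere on it. By (\ref{tv}), the probability of this tends to $P_\mu(\sup_{t\le\vth}|\eta_t|>R)$ as $k\to\infty$, and this limit is small for large $R$. Fix $a>0$. By Markov's inequality, the probability that more than $an$ bad intervals meet $[0,n]$ has arbitrarily small upper limit if $R$ is large.

By (\ref{upper}) and lemma 4.1, we can choose $a$, independently of $R$, so that any $an$ of these intervals carry at most half of $\int_0^nf_{\zeta,\zeta'}\,dt$, simultaneously for all $\zeta,\zeta'\in K$. On the intervals which are not bad, $\si^{-2}(\eta_t)\ge\min_{|x|\le R}\si^{-2}(x)>0$. Apply lemma 4.1 once more. \halmos

\medskip
For the next lemma assume {\bf (H1)}+{\bf (H3)}, use the canonical scale, and put $\gamma'=\gamma/(1+\gamma)$. Write $|K|$ for the length of $K$. For large $n$,
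\begin{equation}\label{Vbounds}
V_n(h)\le C|h|^\gamma\quad\mbox{if $|h|\le1$}\;,\qquad V_n(h)\ge c\,|h|^{\gamma'}\quad\mbox{if $1\le|h|\le|K|/\vph_n$}\;.
\end{equation}
As long as $|h|\delta_n\le1$, both bounds follow from {\bf (H3)} and $V_n(1)=1$. If $|h|\delta_n>1$, then $V_n(h)\ge cn$ by (\ref{mono}). On the other hand $1/n\le C\Psi(\delta_n)\le C\delta_n^\gamma$, so that $|h|\le Cn/\delta_n\le Cn^{1/\gamma'}$. This proves (\ref{Vbounds}).

For a true value $\tau\in K$, put $K_n=(K-\tau)/\vph_n$ and $Z_n(h)=L_n^{(\tau+\vph_nh)/\tau}$, $h\in K_n$. Let $\varpi$ be the prior density. For intervals $I$ with $[-1,1]\subset I\subset K_n$ define
$$
u_n(I)\;:=\;\frac{\int_Ih\,Z_n(h)\,\varpi(\tau+\vph_nh)\,dh}{\int_IZ_n(h)\,\varpi(\tau+\vph_nh)\,dh} \;.
$$
Thus $u_n(K_n)=\vph_n^{-1}(\vth_n^*-\tau)$.

\medskip
{\bf 4.3 Lemma: } Fix $\kappa>0$. The following holds for large $n$, uniformly over those $\tau$ for which $[-1,1]\subset K_n$.

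a) $Z_n$ has a continuous version, and under $P^\tau$ the processes $\log Z_n$ are tight for uniform convergence on compact intervals.

b) There are random variables $\Lambda_n,Y_n\ge0$ such that, for all $p\ge1$ and integers $J\ge1$,
$$
P^\tau\big(G_n(\kappa)\cap\{\Lambda_n>J\}\big)\le C_p\,J^{-p} \quad,\quad E_\tau Y_n^p\le C_p \;,
$$
and such that $\;|\wh\vth_n-\tau|\le\vph_n\Lambda_n\;$ and $\;|u_n(I)|\le\Lambda_n+CY_n$. Moreover, for a deterministic sequence $t_J\to0$,
\begin{equation}\label{trunc}
|u_n(I)-u_n([-J,J])|\;\le\;t_J\,Y_n\qquad\mbox{on $\{\Lambda_n\le J\}$, whenever $[-J,J]\subset I$} \;.
\end{equation}

{\bf Proof: } 1) Let $M_n(h)$ be the stochastic integral in $\log Z_n(h)$. By {\bf (H1)} and (\ref{upper}), on every path,
\begin{equation}\label{Dupper}
D_n(\tau+\vph_nh,\tau+\vph_nh')\;\le\;C\,V_n(h-h') \;.
\end{equation}
The Burkholder--Davis--Gundy inequality gives $E_\tau|M_n(h)-M_n(h')|^p\le C_pV_n(h-h')^{p/2}$. We use (\ref{Vbounds}) and Kolmogorov's criterion ([RY 99, theorem I.2.1]). It provides a continuous version of $M_n$ whose H\"older seminorm of order $\gamma/4$, on any interval of length at most $1$, has uniformly bounded moments of all orders. By Minkowski's inequality and (\ref{Dupper}), the function $h\mapsto D_n(\tau+\vph_nh,\tau)^{1/2}$ is H\"older on such intervals, with a deterministic constant. This proves a).

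2) Let $j\ge1$ be an integer and $B_j:=\{h\in K_n:j\le|h|\le j+1\}$, assumed nonempty. On $G_n(\kappa)$, (\ref{mono}) gives
$$
\log Z_n(h)\;\le\;M_n(h)-2c_1V_n(j)\qquad\mbox{for $h\in B_j$} \;,
$$
with $c_1>0$ depending on $\kappa$. By step 1) and (\ref{Vbounds}), $E_\tau\sup_{B_j}|M_n|^p\le C_pV_n(j)^{p/2}$. Therefore
$$
P^\tau\Big(\sup_{B_j}M_n>c_1V_n(j)\Big)\;\le\;C_p\,V_n(j)^{-p/2}\;\le\;C_p\,j^{-\gamma'p/2} \;.
$$
On $G_n(\kappa)$ and outside this event, $Z_n(h)\le\exp\{-c_2|h|^{\gamma'}\}$ on $B_j$, for some $c_2>0$. Let $\Lambda_n$ be the smallest integer $J\ge1$ such that this last inequality holds for all $h\in K_n$ with $|h|\ge J$. As $p$ is arbitrary, summation over $j\ge J$ gives the tail bound for $\Lambda_n$. Since $Z_n(0)=1$, every maximizer of $Z_n$ lies in $[-\Lambda_n,\Lambda_n]$.

3) Put $Y_n=(\int_0^1Z_n\,dh)^{-1}$. By Jensen's inequality, $E_\tau Y_n^p\le\int_0^1E_\tau Z_n(h)^{-p}dh$. This is bounded, because for $0\le h\le1$ the bracket of $M_n(h)$ is bounded by a constant, by (\ref{Dupper}). If $\Lambda_n\le J$, the posterior on $I$ gives to $|h|1_{\{|h|>J\}}$ an integral of at most
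$$
C\,Y_n\int_{|h|>J}|h|\,\exp\{-c_2|h|^{\gamma'}\}\,dh \;.
$$
Taking $J=\Lambda_n$ yields the bound on $|u_n(I)|$. The difference in (\ref{trunc}) is the integral of $(h-u_n([-J,J]))1_{\{|h|>J\}}$ with respect to the same posterior. Since $|u_n([-J,J])|\le J$, (\ref{trunc}) follows as well. \halmos

\medskip
{\bf 4.4 Proof of theorem 1.4: } 1) Assume {\bf (H3)}. For the canonical scale, $V_n(1)=1$ and $V_n(h)\le C|h|^\gamma$ for $|h|\le1$. So (\ref{E}) holds, and lemma 2.6 with theorem 1.1 gives sufficiency in a).

Conversely, let a local scale have the property in a). Applying theorem 1.1 along subsequences, we find that $\delta_n\to0$, that $\liminf_nV_n(1)>0$, and that $V_{n_k}(\la_k)\to0$ whenever $n_k\to\infty$ and $\la_k\to0$. Let $\la_k\downarrow0$ and $0<x_k\to0$, and take $n_k=n(x_k)$ from (\ref{nx}). By (\ref{mono}),
$$
\frac{\Psi(\la_kx_k)}{\Psi(x_k)}\;\le\;C\,\frac{V_{n_k}(\la_k)}{V_{n_k+1}(1)}\;\lra\;0 \;.
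$$
The left side also tends to $0$ if $x_k\le1$ stays away from $0$. Hence there is $\la_0\in(0,1)$ with $\Psi(\la_0x)\le\Psi(x)/2$ for all $x\in(0,1]$. Iteration and (\ref{mono}) give {\bf (H3)} with $\la_0^\gamma=\frac12$. This proves a).

2) In b), the limit $V$ inherits the bounds (\ref{Vbounds}), and $V(h)\ge cV(j)$ for $|h|\ge j$. So steps 1) and 2) of the preceding proof apply to (\ref{GV}). They show that $\wt L$ has continuous paths, with $\wt L^h\le\exp\{-c|h|^{\gamma'}\}$ for all large $|h|$, almost surely. Thus $u_V^*$ is well defined and the supremum of $\wt L$ is attained. A continuous Gaussian process on $\bbr$ whose increments between distinct points have nonzero variance almost surely attains its supremum at no more than one point ([KP 90, lemma 2.6]). So $\wh u_V$ is well defined.

Take $\tau=\vth$. By theorem 1.1 and lemma 4.3 a), $Z_n\to\wt L$ in law in $C([-J,J])$ for every $J$. By lemmas 4.2 and 4.3, the sequences $\Lambda_n$ and $Y_n$ are bounded outside events of arbitrarily small limiting probability, once $\kappa$ is chosen small. Hence $\vph_n^{-1}(\wh\vth_n-\vth)$ is tight. It converges in law to $\wh u_V$, since on compact intervals the argmax is continuous at paths with a unique maximizer. Also, $u_n([-J,J])$ converges in law to $\int_{-J}^Jh\wt L^hdh/\int_{-J}^J\wt L^hdh$. By (\ref{trunc}) we may let $J\to\infty$, which gives $u_n(K_n)\to u_V^*$ in law. This proves b).

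3) Assume {\bf (H1')}, and choose $\kappa$ such that $G_n(\kappa)$ is the whole space. Let $\tau_n=\vth+\vph_nh_n$ with bounded $h_n$, and work along a subsequence with $V_n\to V$. By proposition 2.5, all limit laws of $\log L_n^{\tau_n/\vth}$ under $P^\vth$ are of the form $\caln(-d/2,d)$. By Le Cam's first lemma, $P_n^{\tau_n}$ and $P_n^\vth$ are mutually contiguous. So proposition 2.5 gives
$$
D_n(\tau_n+\vph_nh,\tau_n+\vph_nh')\;\lra\;V(h-h')\qquad\mbox{in $P^{\tau_n}$-probability} \;.
$$
As in step 1) of 2.7, the finite-dimensional distributions of $Z_n$, now taken with $\tau=\tau_n$, converge under $P^{\tau_n}$ to those of (\ref{GV}). Step 2) above then applies unchanged. By lemma 4.3 b), all moments of the rescaled errors are bounded, so they converge.

Every subsequence has a further one along which $V_n$ converges to some $V$. Along it, $\calr_n(\vth_n^*,h_n)$ and $r_n$ both tend to $E(u_V^*)^2$. Hence, along the full sequence, $r_n$ is bounded and
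\begin{equation}\label{constant}
\sup_{|h|\le\rho}\,|\calr_n(\vth_n^*,h)-r_n|\;\lra\;0\qquad\mbox{for every $\rho>0$} \;.
\end{equation}
Suppose $r_n\to0$ along a subsequence. By (\ref{constant}), $\vph_n^{-1}(\vth^*_n-\vth)$ would tend to $0$ under $P^\vth$ and to $1$ under $P^{\vth+\vph_n}$, which contradicts contiguity. So $\liminf r_n>0$, and the first part of (\ref{lam}) follows.

4) Fix $\rho>J\ge1$. Restrict the prior to $[\vth-\rho\vph_n,\vth+\rho\vph_n]$, and let $T_n^\rho$ be the corresponding posterior mean. In the local parameter, the normalized prior $\Pi_n$ converges to the uniform law on $[-\rho,\rho]$. Since $T_n^\rho$ minimizes the Bayes risk,
$$
\inf_{T_n}\,\sup_{|h|\le\rho}\calr_n(T_n,h)\;\ge\;\int_{|h|\le\rho-J}\calr_n(T_n^\rho,h)\,\Pi_n(dh) \;.
$$
Let $\tau=\vth+\vph_nh$ with $|h|\le\rho-J$. The rescaled errors of $T_n^\rho$ and $\vth_n^*$ are $u_n([-\rho-h,\rho-h])$ and $u_n(K_n)$, and for large $n$ both intervals contain $[-J,J]$. By lemma 4.3 b), the squared $L^2(P^\tau)$-distance of these errors is at most
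$$
4\,t_J^2\,E_\tau Y_n^2\;+\;4\,E_\tau\left[(\Lambda_n+CY_n)^2\,1_{\{\Lambda_n>J\}}\right]\;\le\;e_J^2 \;,
$$
where $e_J\to0$ does not depend on $n$, $h$ or $\rho$. Their second moments are uniformly bounded, so $\calr_n(T_n^\rho,h)\ge\calr_n(\vth_n^*,h)-Ce_J$. With (\ref{constant}) we conclude
$$
\liminf_{\nto}\,\inf_{T_n}\,\sup_{|h|\le\rho}\frac{\calr_n(T_n,h)}{r_n}\;\ge\;1-\frac J\rho-C\,e_J \;.
$$
Let $\rho\to\infty$ and then $J\to\infty$. The opposite inequality follows by taking $T_n=\vth^*_n$. This proves the second part of (\ref{lam}). \halmos

\vskip1cm
{\Large\bf References}

[BF 75]\quad Berg, C., Forst, G.: Potential theory on locally compact abelian groups. Springer 1975.

[BGT 87]\quad Bingham, N., Goldie, C., Teugels, J.: Regular variation. Cambridge 1987.

[BH 60]\quad Blum, J., Hanson, D.: On the mean ergodic theorem for subsequences. Bull.\ Amer.\ Math.\ Soc.\ {\bf 66}, 308--311 (1960).

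[C 07]\quad Castillo, I.: Semi-parametric second-order efficient estimation of the period of a signal. Bernoulli {\bf 13}, 910--932 (2007).

[CDK 15]\quad Chernoyarov, O., Dachian, S., Kutoyants, Yu.: On parameter estimation for cusp-type signals. arXiv:1509.02880 (2015).

[DKKN 17]\quad Dachian, S., Kordzakhia, N., Kutoyants, Yu., Novikov, A.: Estimation of cusp location of stochastic processes: a survey. arXiv:1711.03740 (2017).

[D 40]\quad Doeblin, W.: Sur l'ensemble de puissances d'une loi de probabilit\'e. Studia Math.\ {\bf 9}, 71--96 (1940).

[F 67]\quad Feller, W.: On regular variation and local limit theorems. Proc.\ Fifth Berkeley Symp.\ Math.\ Statist.\ Probab., Vol.\ II, Part 1, 373--388 (1967).

[G 88]\quad Golubev, G.: Estimating the period of a signal of unknown shape corrupted by white noise. Problems Inform.\ Transmission {\bf 24} (1988).

[H 16]\quad Holbach, S.: Local asymptotic normality for shape and periodicity in the drift of a time inhomogeneous diffusion. arXiv:1610.04093 (2016).

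[H 19]\quad Holbach, S.: Local asymptotic normality for shape and periodicity of a signal in the drift of a degenerate diffusion with internal variables. arXiv:1903.03440 (2019).

[HK 11]\quad H\"opfner, R., Kutoyants, Yu.: Estimating a periodicity parameter in the drift of a time inhomogeneous diffusion. Math.\ Methods Statist.\ {\bf 20}, 58--74 (2011); arXiv:1010.5105.

[HK 12]\quad H\"opfner, R., Kutoyants, Yu.: On frequency estimation for a periodic ergodic diffusion process. Problems Inform.\ Transmission {\bf 48}, 127--141 (2012).

[IH 81]\quad Ibragimov, I., Khasminskii, R.: Statistical estimation: asymptotic theory. Springer 1981.

[IM 65]\quad It\^o, K., McKean, H.: Diffusion processes and their sample paths. Springer 1965.

[J 85]\quad Jurek, Z.: Relations between the $s$-selfdecomposable and selfdecomposable measures. Ann.\ Probab.\ {\bf 13}, 592--608 (1985).

[KP 90]\quad Kim, J., Pollard, D.: Cube root asymptotics. Ann.\ Statist.\ {\bf 18}, 191--219 (1990).

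[KKNH 17]\quad Kordzakhia, N., Kutoyants, Yu., Novikov, A., Hin, L.-Y.: On a representation of fractional Brownian motion and the limit distributions of statistics arising in cusp statistical models. arXiv:1705.01287 (2017).

[L 62]\quad Lamperti, J.: Semi-stable stochastic processes. Trans.\ Amer.\ Math.\ Soc.\ {\bf 104}, 62--78 (1962).

[LS 01]\quad Liptser, R., Shiryaev, A.: Statistics of random processes, Vol.\ I. 2nd ed.\ Springer 2001.

[MT 93]\quad Meyn, S., Tweedie, R.: Markov chains and stochastic stability. Springer 1993.

[P 82]\quad Pflug, G.: A statistically important Gaussian process. Stochastic Process.\ Appl.\ {\bf 13}, 45--57 (1982).

[PR 68]\quad Prakasa Rao, B.L.S.: Estimation of the location of the cusp of a continuous density. Ann.\ Math.\ Statist.\ {\bf 39}, 76--87 (1968).

[RY 99]\quad Revuz, D., Yor, M.: Continuous martingales and Brownian motion. 3rd ed.\ Springer 1999.

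[S 26]\quad Serra, P.: A semi-parametric Bernstein--von Mises theorem at rate $n^{-3/2}$ for frequency estimation. arXiv:2611.00821 (2026).

[S 85]\quad Strasser, H.: Scale invariance of statistical experiments. Probab.\ Math.\ Statist.\ {\bf 5}, 1--20 (1985).

\end{document}
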